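\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ham}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cut}{\operatorname{cut}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Two Trees Suffice: Kernel Energies, Cuts and Diffusion\\ over Arbitrary Metric Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A tree makes a dense kernel energy easy to compute, but it distorts the
distances from which that energy is built. On general metrics, any fixed
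number of trees must stretch some distance by a power of the number of
points. We show that the energy need not pay for this distortion.

For every $q$, every finite metric space with masses has two hierarchical
clusterings whose average energy is within a constant factor of the direct
kernel energy. The same two trees serve all fields, all bandwidths, and all
kernels that decay no faster than a $q$th power. The factor does not depend on
the number of points, the dimension, or the aspect ratio. For $q<2$ a single
tree suffices. Matching lower bounds classify all nonincreasing kernels: one
tree suffices exactly when the tail index is below two, two trees suffice
exactly when it is finite, and otherwise no distribution over trees suffices.
Thus the Coulomb kernel needs one tree and the Cauchy kernel needs exactly two.
Below index two, one hierarchy gives every eigenvalue of the kernel Laplacian
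within a constant factor, and its nested partitions satisfy a linear
higher-order Cheeger inequality.
\end{abstract}

\section{Introduction}
Distances are seldom the final object of an analysis. They are turned into
affinities, and the affinities into an energy that charges a field for
disagreeing on nearby observations. Harmonic prediction minimizes this energy,
a cut evaluates it on an indicator, and diffusion descends it. A summary of the
data that preserves the energy of every field can be built before any of these
questions is chosen.

\citet{guha2026} proposes random cut forests \citep{guha2016} as such a summary.
On each tree the energy is realized exactly by a sparse network, and its
relaxation rates are explicit. The link to the original geometry is Theorem~9
of that paper. For the Laplace kernel, the \emph{expected} tree energy at
bandwidth $h$ lies between the direct energies at bandwidths $h/a$ and $h$.
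The factor $a$ grows with the affine dimension of the data and with the
logarithm of its aspect ratio. This leaves a basic question. When can a few
trees represent the direct energy itself, at the same bandwidth and with no
assumption on the data?

Preserving distances does not answer it. For the kernel $r^{-q}$ on $n$ points,
the random tree of \citet{frt2004} and Jensen's inequality give a factor
$O(\log^q n)$, after averaging over trees. With a fixed number of trees, some
pair can have stretch polynomial in $n$ in all of them \citep{chen2026}.
Graph sparsification gives a different guarantee. Every weighted graph has a
spectral sparsifier of linear size \citep{bss2012}, and graphs of slowly varying
kernels can be sparsified quickly \citep{alman2020,quanrud2021}. These
sparsifiers are selected for one kernel at one bandwidth, and they supply no
hierarchy. The decomposition of \citet{racke2002} supplies a hierarchy, which
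preserves cuts and flows within a polylogarithmic factor.

Two lines of work are closer. \citet{abn2007} embed every finite metric into one
ultrametric whose $\ell_q$-distortion is bounded for $q<2$, and show that this
threshold is tight on the cycle. Their bound is an average over all pairs,
whereas a field can concentrate its energy on the few pairs that are badly
stretched. In harmonic analysis, Haar expansions describe the Sobolev space
$H^s$ of an interval for $0<s<1/2$, which corresponds to $q=1+2s<2$. Dyadic cubes
with thin boundaries \citep{christ1990} and adjacent dyadic systems
\citep{hytonen2012} carry such methods to doubling spaces; see
\citet{aimar2018} for fractional energies. \citet{david2000} construct cubes for
nondoubling measures in Euclidean space. The constants in these constructions
depend on a dimension.

Our starting point is that a kernel with a polynomial tail bounds the dimension
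that matters. Where mass grows much faster than $r^q$, short interactions are
dominated by longer ones and can be neglected. Elsewhere the mass is doubling at
some nearby radius, with a constant that depends only on $q$. Both situations
can occur at every scale of one space, and the constructions treat them
together.

\paragraph{Main Results}
The following informal statements are proved in the indicated sections.
The first three together give the classification in Theorem~\ref{thm:class}.
\begin{description}
\item{Two trees (Section~\ref{sec:two}).}
For each $q$, two hierarchies approximate, within a constant factor, the energy
of every kernel with decay exponent at most $q$ (Theorem~\ref{thm:two}).
The first groups the points, and the second joins neighboring groups by sparse
bridges.
\item{One tree (Section~\ref{sec:one}).}
For $q<2$, a single hierarchy has the same property (Theorem~\ref{thm:one}).
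\item{Necessity (Section~\ref{sec:lower}).}
If any distribution over trees gives a constant factor, the kernel has a
polynomial tail (Proposition~\ref{prop:star}). From index two on, one tree fails
even with auxiliary vertices and arbitrary conductances
(Proposition~\ref{prop:cycle}).
\item{Clamps, rates, and cuts (Section~\ref{sec:uses}).}
The trees preserve clamped energies, Green's functions, and normalized cuts
(Corollary~\ref{cor:clamps}). For $q<2$ the merge rates approximate the whole
spectrum, and one nested family of partitions is nearly optimal for every
number of classes (Corollary~\ref{cor:spectrum}).
\end{description}

\paragraph{Scope and Organization}
The constructions are deterministic and run in polynomial time. Their constants
are very large, and their clusters need not be boxes. They are built for a fixed
sample. Proposition~\ref{prop:deletion} shows that a bounded forest with the
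exact deletion property of random cut trees cannot have these guarantees.
Maintenance with more extensive repairs remains open.
Section~\ref{sec:setup} gives the definitions and the two lemmas shared by the
constructions.

\section{Kernels, Hierarchies, and Scales}
\label{sec:setup}
We first state the classification. We then reduce the comparison of energies to
an inequality between scales, in which the kernel does not appear. The last
subsection gives the grouping step that replaces a doubling assumption.

\subsection{Energies and Tail Indices}
Throughout, $(X,d)$ is a metric space with $2\leq n<\infty$ points and masses
$m_x>0$. Write $m(Z)=\sum_{x\in Z}m_x$ and $B(Z,r)=\{y:d(y,Z)\leq r\}$.

\begin{definition}[Kernel energy and tail index]
A \emph{kernel} is a nonincreasing function $k:(0,\infty)\to[0,\infty)$ that is
not identically zero. For a metric $\rho$ on $X$ and a field $f:X\to\R$, put
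\[
 \Ham_{k,\rho}(f)=\tfrac12\sum_{\{x,y\}}m_xm_y\,k(\rho(x,y))\,(f_x-f_y)^2,
\]
summing over unordered pairs of distinct points. For $q\geq0$, the kernel is
\emph{$(\Lambda,q)$-regular} if
\[
 k(r)\leq\Lambda s^q\,k(sr)\qquad(r>0,\ s\geq1).
\]
Its \emph{tail index} $q(k)$ is the infimum of the $q$ for which this holds with
some $\Lambda$, and is infinite if there is none.
\end{definition}

Regular kernels are positive, and a change of bandwidth preserves
$(\Lambda,q)$-regularity. The kernels $r^{-q}$, $(1+r/h)^{-q}$, and
$(1+r^2/h^2)^{-q/2}$ are $(1,q)$-regular and have index $q$. The last, at $q=2$,
is the Cauchy kernel used in t-SNE \citep{tsne2008}. The Laplace and Gaussian
kernels have infinite index.

\begin{definition}[Hierarchy and tree distance]
A \emph{hierarchy} is a family of nonempty subsets of $X$, any two nested or
disjoint, that includes $X$ and the singletons. Its \emph{tree distance}
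$u(x,y)$ is the $d$-diameter of the smallest member containing $x$ and $y$.
\end{definition}

A tree distance is an ultrametric with $u\geq d$. We call any such ultrametric
\emph{dominating}; the range metric of a random cut tree is another example.
For every dominating $u$ we have $\Ham_{k,u}\leq\Ham_{k,d}$, so only the reverse
inequality is in question.

Say that $k$ is \emph{carried by $F$ trees} if there is a constant $C$ such that
every $(X,d,m)$ has dominating ultrametrics $u_1,\ldots,u_F$ with
\[
 \Ham_{k,d}(f)\leq\frac CF\sum_{t=1}^F\Ham_{k,u_t}(f)\qquad\text{for all }f.
\]
Say that it is \emph{carried by an ensemble} if the same holds with the average
replaced by an expectation over some law on dominating ultrametrics.

\begin{theorem}[Classification of kernels]
\label{thm:class}
Let $k$ be a kernel.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] It is carried by one tree if and only if $q(k)<2$.
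\item[(ii)] It is carried by two trees if and only if $q(k)<\infty$.
\item[(iii)] If $q(k)=\infty$, it is not carried by an ensemble.
\end{enumerate}
The negative statements already hold for subsets of $\ell_1$ with unit masses.
\end{theorem}

Theorems~\ref{thm:two} and~\ref{thm:one} prove sufficiency.
Propositions~\ref{prop:star} and~\ref{prop:cycle} prove necessity.

\paragraph{Tree networks.}
A \emph{tree network} is a tree with positive conductances $c_{vw}$ whose
vertices include $X$. Its energy at $f$ is the minimum of
$\frac12\sum_{\{v,w\}}c_{vw}(f_v-f_w)^2$ over the values at the other vertices.
We use one result of \citet[Theorem~12]{guha2026}. With unit masses, if $\rho$ is
the path metric of a tree with positive edge lengths, then the energy with
weights $e^{-\rho(x,y)}$ is that of a tree network. The network consists of the
same tree, reweighted, and a pendant terminal for each point. If $k>0$ and $u$ is
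an ultrametric, then $\rho(x,y)=\log(k_0/k(u(x,y)))$, for $x\ne y$, is an
ultrametric when the constant $k_0$ is large. Hence, for unit masses,
$\Ham_{k,u}$ is the energy of a tree network with $O(n)$ edges.

\subsection{From Scales to Kernels}
Fix $K\geq2$. Let $r_0$ be half the least positive distance, and put
$r_j=K^jr_0$. A \emph{scale sequence} is a sequence of partitions
$P_0,P_1,\ldots$ of $X$, each coarsening the previous one, in which the classes
of $P_j$ have diameter at most $r_j$. Thus $P_0$ consists of singletons, and the
classes together with $X$ form a hierarchy. Write $P_j(x)$ for the class of $x$.
For a given field $f$, put
\[
 \begin{gathered}
 E(r)=\sum_{\{x,y\}:\,d(x,y)\leq r}m_xm_y(f_x-f_y)^2,\\
 W(A,A')=\sum_{x\in A,\,y\in A'}m_xm_y(f_x-f_y)^2,\qquad
 U(P)=\tfrac12\sum_{A\in P}W(A,A).
 \end{gathered}
\]
So $E(r)$ counts the pairs within distance $r$, and $U(P)$ counts the pairs
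within a class of $P$.

\begin{lemma}[A comparison of scales suffices]
\label{lem:scales}
Let $\alpha\geq1$ and $\alpha>q$. Suppose finitely many scale sequences
$(P^t_j)$, with tree distances $u_t$, satisfy
\begin{equation}
 E(r_i)\leq C\sum_{l>i}K^{-\alpha(l-i)}\sum_tU(P_l^t)
 \label{eq:scales}
\end{equation}
for all $i\geq0$ and all $f$. Then every $(\Lambda,q)$-regular kernel satisfies
\[
 \Ham_{k,d}\leq2CK^\alpha\frac{\Lambda\alpha}{\alpha-q}\sum_t\Ham_{k,u_t}.
\]
\end{lemma}
\begin{proof}
Given $r>r_0$, choose $i$ with $r\leq r_i<Kr$. A pair counted in $U(P^t_l)$ has
$u_t(x,y)\leq r_l$. For $l>i$ its coefficient $(r_i/r_l)^\alpha$ is therefore at
most $K^\alpha\min\{1,(r/u_t(x,y))^\alpha\}$. These coefficients decrease with
$l$ by a factor of at least two, so
\begin{equation}
 E(r)\leq2CK^\alpha\sum_t\sum_{\{x,y\}}m_xm_y
   \min\{1,(r/u_t(x,y))^\alpha\}\,(f_x-f_y)^2.
 \label{eq:threshold}
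\end{equation}
Let $d_1<\cdots<d_p$ be the positive distances in $X$. Put
$c_a=k(d_a)-k(d_{a+1})\geq0$ for $a<p$, and $c_p=k(d_p)$. Then
$2\Ham_{k,d}(f)=\sum_ac_aE(d_a)$, and $\sum_{a:d_a\geq v}c_a\leq k(v)$ for every
$v>0$. For $u>0$,
\[
 \sum_ac_a\min\{1,(d_a/u)^\alpha\}
 =\int_0^1\alpha z^{\alpha-1}\sum_{a:d_a\geq zu}c_a\,dz
 \leq\int_0^1\alpha z^{\alpha-1}\Lambda z^{-q}k(u)\,dz
 =\frac{\Lambda\alpha}{\alpha-q}k(u).
\]
Sum \eqref{eq:threshold} at $r=d_a$ with weights $c_a$.
\end{proof}

\subsection{Grouping without a Doubling Assumption}
Each construction chooses positive integers $\gamma$ and $N$, depending only on
$q$, and sets
\begin{equation}
 K=12^{N^2},\qquad D=12^{\gamma N},\qquad\text{so that }D^N=K^\gamma.
 \label{eq:parameters}
\end{equation}
For large $N$, both $D$ and $12^N$ are small powers of $K$.

\begin{lemma}[Full and slight classes]
\label{lem:group}
Let the classes of a partition $P$ have diameter at most $s$, and put
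$R=3\cdot12^Ns$. There is a coarsening of $P$ into classes of diameter at most
$R$, each marked \emph{full} or \emph{slight}, with the following properties.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] A full class $A$ has $m(B(A,2s))\leq D\,m(A)$.
\item[(ii)] A slight class $A$ has $m(B(A,2s))\leq K^{-\gamma}m(B(x,R))$ for
every $x\in A$.
\item[(iii)] Every ball of radius $s$ meets at most $ND$ full classes.
\end{enumerate}
\end{lemma}
\begin{proof}
We use a Vitali selection. Call $(x,\rho)$ \emph{stable} if
$\rho\in\{3\cdot12^is:0\leq i<N\}$ and $m(B(x,12\rho))\leq D\,m(B(x,\rho))$.
Scan the stable pairs in nonincreasing order of radius. Keep $(x,\rho)$ as a
\emph{seed} unless an earlier seed $(z,\rho')$ has $d(x,z)\leq2\rho+2\rho'$.
The center of every stable pair then lies in $B(z,4\rho')$ for some seed
$(z,\rho')$. The balls $B(z,\rho)$ of distinct seeds are more than $s$ apart, so
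a class of $P$ meets at most one of them.

Assign a class that meets a seed ball to that seed. Assign any other class that
contains the center $x$ of a stable pair to a seed $(z,\rho)$ with
$d(x,z)\leq4\rho$. Merge the classes assigned to $(z,\rho)$ into one full class
$A$. Then $B(z,\rho)\subseteq A\subseteq B(z,4\rho+s)$. Since $\rho\geq3s$, we
have $\diam A\leq12\rho\leq R$ and $B(A,2s)\subseteq B(z,5\rho)$. Stability
gives (i).

Leave the unassigned classes unchanged and mark them slight. A point $x$ of
such a class $A$ has no stable radius, so $m(B(x,R))>D^Nm(B(x,3s))$. Since
$B(A,2s)\subseteq B(x,3s)$, this gives (ii).

For (iii), fix a ball $B(y,s)$ and one of the $N$ radii $\rho$. Consider the
seeds of radius $\rho$ whose classes meet this ball. Their centers lie in
$B(y,5\rho)$. Let $z$ be the center whose seed ball has least mass. The seed
balls are disjoint and lie in $B(z,11\rho)$, whose mass is at most
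$D\,m(B(z,\rho))$. There are therefore at most $D$ of them.
\end{proof}

\section{Bridges and Energy on Two Trees}
\label{sec:two}
Repeated grouping gives the first tree. Its energy controls the variation of a
field within each class, but not the difference between neighboring classes.
One substantial contact between two classes is enough to control that
difference. Such contacts can be chosen so sparsely that a second tree holds all
of them.

\begin{theorem}[Two trees for every polynomial tail]
\label{thm:two}
For $q\geq0$ there is a constant $C_q\leq\exp(O((1+q)^3))$ with the following
property. Every $(X,d,m)$ has two hierarchies, with tree distances $u_1,u_2$,
such that
\[
 \tfrac12(\Ham_{k,u_1}+\Ham_{k,u_2})(f)\leq\Ham_{k,d}(f)
 \leq\Lambda C_q\cdot\tfrac12(\Ham_{k,u_1}+\Ham_{k,u_2})(f)
\]
for every $\Lambda$, every $(\Lambda,q)$-regular kernel $k$, and every field $f$.
\end{theorem}
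\begin{proof}
Put $\alpha=\lceil q\rceil+1$, $\gamma=3\alpha+1$, and $N=2\gamma+3$ in
\eqref{eq:parameters}. Write
\[
 M=ND,\qquad\tau=K^{-\gamma},\qquad\sigma=\tau/D,\qquad
 s_j=r_{j+1}/(3\cdot12^N).
\]
Since $K=D^212^{3N}$ and $12^{2N}\geq12N^2$, we have $s_j\geq4M^2r_j$.

\emph{The first tree.}
Start with the singletons $P_0$, and obtain $P_{j+1}$ from $P_j$ by
Lemma~\ref{lem:group} with $s=s_j$. At a level $j\geq1$, call a point $x$
\emph{light} if
\begin{equation}
 m(B(x,2r_{j-1}))\leq\tau\,m(B(x,4r_{j+1})),
 \label{eq:light}
\end{equation}
and \emph{heavy} otherwise. An \emph{anchor} is a class of $P_j$ that contains a
heavy point. By Lemma~\ref{lem:group}(ii), a point in a slight class of $P_j$ or
of $P_{j+1}$ is light. So an anchor $Q$ is full, as is the class of $P_{j+1}$
containing it. Applying part (i) of the lemma, with a heavy $x\in Q$, gives
\begin{equation}
 m(Q)\geq D^{-1}m(B(x,2r_{j-1}))\geq\sigma\,m(B(x,4r_{j+1}))
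 \geq\sigma\,m(B(Q,3r_{j+1})).
 \label{eq:anchor}
\end{equation}

\emph{The second tree.}
Consider the unordered pairs of distinct classes $A,A'\in P_{j+1}$ that contain
anchors $Q\subseteq A$ and $Q'\subseteq A'$ with $d(Q,Q')\leq r_{j-1}$. For each
pair choose one such $Q,Q'$, and call $Q\cup Q'$ its \emph{bridge}. A bridge has
diameter at most $3r_j$. Put $P'_0=P'_1=P_0$. For $j\geq1$, let $P'_{j+1}$ be the
finest coarsening of $P'_j$ in which every bridge of level $j$ lies within a
class.

We check the diameters by induction. Two points $x,y$ in a class of $P'_{j+1}$
are joined by a chain $C_0,Z_1,C_1,\ldots,Z_p,C_p$ of successively intersecting
sets, with $C_i\in P'_j$ and distinct bridges $Z_i$. Then
$Z_i\subseteq B(x,4ir_j)$. By Lemma~\ref{lem:group}(iii), the ball $B(x,s_j)$
contains at most $\binom M2<M^2$ bridges. Since $s_j\geq4M^2r_j$, this forces
$p<M^2$. Hence $d(x,y)\leq(4p+1)r_j\leq s_j\leq r_{j+1}$, and $(P'_j)$ is a scale
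sequence.

Now fix $f$ and $j\geq1$, and put $r=r_{j-1}$. We bound the pairs counted in
$E(r)$ in two groups.

\emph{Pairs with a light endpoint.}
Let $x$ be light, $y\in B(x,r)$, and $B_x=B(x,4r_{j+1})$. Averaging the triangle
inequality over $z\in B_x$ gives
\[
 m_xm_y(f_x-f_y)^2\leq2\sum_{z\in B_x}\frac{m_xm_ym_z}{m(B_x)}
   \bigl[(f_x-f_z)^2+(f_y-f_z)^2\bigr].
\]
The ball $B(x,2r)$ contains both $B(x,r)$ and $B(y,r)$. By \eqref{eq:light},
$1/m(B_x)$ is therefore at most $\tau/m(B(x,r))$ and at most $\tau/m(B(y,r))$.
Sum the first term over $y$ using the first bound, and the second term over $x$
using the second. Each ordered pair $(x,z)$ or $(y,z)$ receives at most $2\tau$
times its mass product, and has length at most $5r_{j+1}\leq r_{j+2}$. These
pairs thus contribute at most
$8\tau E(r_{j+2})\leq K^{-3\alpha}E(r_{j+2})$.

\emph{Pairs with two heavy endpoints.}
Those inside a class of $P_{j+1}$ contribute at most $U(P_{j+1})$. Any other such
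pair lies in classes $A,A'$ that have a bridge $Q\cup Q'$. The set $A\cup A'$
lies within $3r_{j+1}$ of each of $Q$ and $Q'$. By \eqref{eq:anchor}, both
anchors have mass at least $\sigma\,m(A\cup A')$. Pass from $x\in A$ to $y\in A'$
through $z\in Q$ and $z'\in Q'$, and average over $z,z'$ in proportion to mass:
\begin{align*}
 W(A,A')&\leq3\left[\frac{m(A')}{m(Q)}W(A,Q)
   +\frac{m(A)m(A')}{m(Q)m(Q')}W(Q,Q')+\frac{m(A)}{m(Q')}W(Q',A')\right]\\
 &\leq3\sigma^{-2}\bigl[W(A,Q)+W(Q,Q')+W(Q',A')\bigr].
\end{align*}
An anchor $Q$ belongs to at most $M$ bridges. Indeed, the classes at their other
ends are distinct and full, and all meet the ball of radius $s_j$ about a point
of $Q$. Over all bridges, the first and third terms in the bracket therefore sum
to at most $M\sum_AW(A,A)=2MU(P_{j+1})$. The middle terms count disjoint sets of
pairs within classes of $P'_{j+1}$, and sum to at most $U(P'_{j+1})$.

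\emph{Combining the scales.}
With $V_l=U(P_l)+U(P'_l)$ and $i=j-1\geq0$, we have shown
\[
 E(r_i)\leq7M\sigma^{-2}V_{i+2}+K^{-3\alpha}E(r_{i+3}).
\]
Since $E$ is bounded, iteration gives \eqref{eq:scales} with
$C=7M\sigma^{-2}K^{2\alpha}$. Lemma~\ref{lem:scales} completes the proof, and the
logarithm of the resulting constant is $O(\gamma N^2)$.
\end{proof}

\section{Thin Boundaries and Energy on One Tree}
\label{sec:one}
A single tree has no bridges, so the pairs it separates must be few. Suppose a
boundary layer holds a fraction of about $1/K$ of the nearby mass. Both endpoints
of a short separated pair lie in that layer, so such pairs have relative weight
about $1/K^2$. This squaring is also the source of the exponent two in
\citet{abn2007}. Here we need it for every class, relative to the mass of that
class, and at all smaller scales.

Fix $0\leq q<2$. In \eqref{eq:parameters} take $\gamma=2$, and put
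\[
 \varepsilon=\frac{2-q}4,\qquad\alpha=2-2\varepsilon,\qquad
 \beta=2-\varepsilon,\qquad N=\lceil7/\varepsilon\rceil\geq14.
\]
Then $\alpha\geq1$, $\alpha>q$, and $K^\varepsilon\geq12^{7N}$.

\subsection{One Step of Coarsening}
We combine Lemma~\ref{lem:group} with region growing \citep{awerbuch1985}.
Growth starts only where a small ball holds a noticeable share of the nearby
mass. This avoids the usual factor $\log n$.

\begin{lemma}[Coarsening with thin boundaries]
\label{lem:thin}
Let the classes of $P$ have diameter at most $r$, and put $R=Kr$. There is a
coarsening of $P$ into classes of diameter at most $R$ such that each class $A$,
with $\partial A=\{x\in A:B(x,2r)\not\subseteq A\}$, satisfies
\begin{gather}
 \sum_{x\in\partial A}m_x\,m(B(x,2r))\leq\tfrac12K^{-\beta}m(A)\,m(B(A,R)),
 \label{eq:thin}\\
 m(B(x,2r))\leq D\,m(A)+K^{-2}m(B(x,R))\qquad(x\in A).
 \label{eq:mass}
\end{gather}
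For sufficiently large $r$ the coarsening is $\{X\}$.
\end{lemma}
\begin{proof}
Put $s=R/(3\cdot12^N)$, $I=12^{N^2-N-3}$, $\eta=12^{2N}/K\leq1$, and
$a_i=(2+12i)r$. Then $a_I\leq s/4$. Also $\eta I=12^{N-3}\geq4\ln K$, so
$(1+\eta)^I\geq e^{\eta I/2}\geq K^2$.

Start with $Y=X$. While some $z\in Y$ has
\begin{equation}
 m(Y\cap B(z,2r))>K^{-2}m(B(z,s)),
 \label{eq:start}
\end{equation}
choose $0\leq i<I$ with $m(Y\cap B(z,a_{i+1}))\leq(1+\eta)\,m(Y\cap B(z,a_i))$.
Such an $i$ exists, since otherwise $Y\cap B(z,a_I)$ would have more mass than
$B(z,s)$. Call $Y\cap B(z,a_i+6r)$ a \emph{cell}, and call
$(Y\cap B(z,a_{i+1}))\setminus B(z,a_i)$ its \emph{shell}. Remove the cell from
$Y$. When the process stops, make each remaining point a cell with no shell.

A shell has at most $\eta$ times the mass of its cell, and their union has
diameter at most $s/2$. The cells are disjoint. Hence the union $\Gamma$ of the
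shells satisfies
\begin{equation}
 m(\Gamma\cap Z)\leq\eta\,m(B(Z,s))\qquad\text{for every }Z\subseteq X.
 \label{eq:shell}
\end{equation}
We claim that if $B(x,3r)$ is not contained in one cell, then
\begin{equation}
 B(x,3r)\subseteq\Gamma\qquad\text{or}\qquad m(B(x,2r))\leq K^{-2}m(B(x,s)).
 \label{eq:dichotomy}
\end{equation}
If no removed cell meets this ball, the ball lies in the final $Y$, and the
failure of \eqref{eq:start} at $x$ gives the second alternative. Otherwise
consider the first removed cell that meets it. At that time the ball lies in $Y$
and has points on both sides of the radius $a_i+6r$ about $z$. Its diameter is at
most $6r$, so it lies in the shell.

Choose a representative of each class of $P$, and merge the classes whose
representatives share a cell. The merged classes have diameter at most
$s/2+2r\leq s$. Apply Lemma~\ref{lem:group} to them, and let $A$ be a resulting
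class. Since $B(x,2r)\subseteq B(A,2s)$ for $x\in A$, parts (i) and (ii) of that
lemma give \eqref{eq:mass}. If $A$ is slight, part (ii) also bounds the left side
of \eqref{eq:thin} by $K^{-2}m(A)m(B(A,R))$.

Let $A$ be full and $x\in\partial A$. Choose $y\in B(x,2r)\setminus A$. The
representatives of the $P$-classes of $x$ and $y$ lie in $B(x,3r)$ and in
different cells, so \eqref{eq:dichotomy} applies. Points satisfying its second
alternative contribute at most $K^{-2}m(A)m(B(A,R))$. For the other points,
$B(x,2r)\subseteq\Gamma\cap B(A,2r)$. By \eqref{eq:shell} and fullness, they
contribute at most
\[
 m(\Gamma\cap B(A,2r))^2\leq\eta^2m(B(A,2s))^2\leq\eta^2D\,m(A)\,m(B(A,R)).
\]
Now $K^{-2}+\eta^2D=(1+12^{6N})K^{-2}\leq\frac12K^{-\beta}$, which proves
\eqref{eq:thin} in both cases. Finally, if $3s\geq\diam X$, then every pair in
the proof of Lemma~\ref{lem:group} is stable and the first seed ball is $X$.
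\end{proof}

\subsection{Boundaries at All Smaller Scales}
Start from the singletons and apply Lemma~\ref{lem:thin} with
$r=r_0,r_1,\ldots$. This gives a scale sequence $(P_j)$ that is eventually
$\{X\}$. For $Q\in P_j$, define the weighted perimeter
\[
 p_j(Q)=\sum_{\substack{x\in Q,\ y\notin Q\\ d(x,y)\leq r_j}}
        m_xm_y\left(\frac{r_j}{d(x,y)}\right)^{\beta}.
\]

\begin{lemma}[Perimeter of every class]
\label{lem:perimeter}
For all $j$ and $Q\in P_j$, we have $p_j(Q)\leq2K^\beta m(Q)\,m(B(Q,r_j))$.
\end{lemma}
\begin{proof}
The sum is empty for $j=0$. Assume the bound at level $j$, and let
$A\in P_{j+1}$. Pairs longer than $r_j$ contribute at most
$K^\beta m(A)m(B(A,r_{j+1}))$ to $p_{j+1}(A)$. Any other pair leaves a class
$Q\in P_j$ contained in $\partial A$. Since $B(Q,r_j)\subseteq B(x,2r_j)$ for
$x\in Q$, these pairs contribute at most
\[
 K^\beta\sum_{Q\subseteq\partial A}p_j(Q)
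 \leq2K^{2\beta}\sum_{x\in\partial A}m_x\,m(B(x,2r_j))
 \leq K^\beta m(A)\,m(B(A,r_{j+1})),
\]
where the last step is \eqref{eq:thin}.
\end{proof}

\begin{theorem}[One tree below exponent two]
\label{thm:one}
For $0\leq q<2$ there is a constant $C'_q\leq\exp(O((2-q)^{-2}))$ with the
following property. Every $(X,d,m)$ has a hierarchy, with tree distance $u$, such
that
\[
 \Ham_{k,u}(f)\leq\Ham_{k,d}(f)\leq\Lambda C'_q\,\Ham_{k,u}(f)
\]
for every $\Lambda$, every $(\Lambda,q)$-regular kernel $k$, and every field $f$.
\end{theorem}
\begin{proof}
We verify \eqref{eq:scales} for the sequence $(P_j)$. Put
$b_j(x)=m(B(x,2r_j))$, which is at most $m(X)$. By \eqref{eq:mass},
$b_j(x)\leq D\,m(P_{j+1}(x))+K^{-2}b_{j+1}(x)$. Iterating gives
\begin{equation}
 b_j(x)\leq DK^2\sum_{l>j}K^{-2(l-j)}m(P_l(x)).
 \label{eq:ballmass}
\end{equation}
Fix $f$ and $i$, and put $\Theta=\sum_{l>i}K^{-\alpha(l-i)}U(P_l)$. Let
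$f^{(j)}$ replace $f$ by its mass-weighted mean on each class of $P_j$. Then
\[
 U(P_l)=\sum_xm_x\,m(P_l(x))\,(f_x-f^{(l)}_x)^2.
\]
Let $j\geq i$, and let $g$ be either $f-f^{(j)}$ or $f^{(j)}-f^{(j+1)}$. On each
class of $P_l$ with $l>j$, the function $g$ is an orthogonal projection of
$f-f^{(l)}$ in $L^2(m)$. So \eqref{eq:ballmass} and $\alpha\leq2$ give
\begin{equation}
 \sum_xm_xb_j(x)g_x^2\leq DK^2\sum_{l>j}K^{-2(l-j)}U(P_l)
 \leq DK^2K^{\alpha(j-i)}\Theta.
 \label{eq:increment}
\end{equation}

Define a seminorm by
$\|g\|^2=\sum_{\{x,y\}:\,d(x,y)\leq r_i}m_xm_y(g_x-g_y)^2$, so that
$\|f\|^2=E(r_i)$. Using $(g_x-g_y)^2\leq2g_x^2+2g_y^2$ and \eqref{eq:increment},
we get $\|f-f^{(i)}\|^2\leq2DK^2\Theta$. The increment $g=f^{(j)}-f^{(j+1)}$ has a
constant value $g_Q$ on each $Q\in P_j$, so only pairs leaving a class contribute
to $\|g\|$. Each such pair has a factor of at least $K^{\beta(j-i)}$ in $p_j(Q)$.
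By Lemma~\ref{lem:perimeter} and \eqref{eq:increment},
\[
 \|g\|^2\leq2K^{-\beta(j-i)}\sum_{Q\in P_j}p_j(Q)g_Q^2
 \leq4K^\beta K^{-\beta(j-i)}\sum_xm_xb_j(x)g_x^2
 \leq4DK^4K^{-\varepsilon(j-i)}\Theta.
\]
Up to a constant, $f$ is the sum of $f-f^{(i)}$ and these increments over
$j\geq i$. Since $K^{\varepsilon/2}\geq2$, the triangle inequality gives
$E(r_i)\leq(\sqrt2+4)^2DK^4\Theta\leq30DK^4\Theta$. Apply
Lemma~\ref{lem:scales}. The logarithm of the resulting constant is $O(N^2)$.
\end{proof}

\paragraph{Cost of the constructions.}
Given the distance matrix, each level of either construction takes $O_q(n^2)$
arithmetic operations. For the test \eqref{eq:start}, update the $n$ residual
ball masses whenever a point is removed. There are $O(1+\log\Phi)$ levels, where
$\Phi$ is the ratio of the largest to the least positive distance. The output
trees and their diameters occupy $O(n)$ words.

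\section{Stars, Cycles, and Deletions}
\label{sec:lower}
Two examples in $\ell_1$, both with unit masses, complete the classification.
A star forces a polynomial tail, and a cycle forces the second tree. A third
example shows why the trees must depend on the sample more strongly than random
cut trees do.

\subsection{Example I: A Star}
\begin{proposition}[An ensemble requires a polynomial tail]
\label{prop:star}
Suppose every finite subset of $\ell_1$ has a random dominating ultrametric $u$
with $\Ham_{k,d}(f)\leq C\,\E\Ham_{k,u}(f)$ for all $f$, where $C\geq1$. Then $k$
is $(C,\log_2C)$-regular.
\end{proposition}
\begin{proof}
Take $X=\{0,re_1,\ldots,re_p\}$. Two leaves are at distance $2r$, so the
ultrametric inequality allows at most one leaf $x$ with $u(0,x)<2r$. For the
indicator of the center we obtain $p\,k(r)\leq C[k(r)+(p-1)k(2r)]$. Letting
$p\to\infty$ gives $k(r)\leq Ck(2r)$. Apply this $\lceil\log_2s\rceil$ times and
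use monotonicity.
\end{proof}

In particular, no law on trees approximates the Laplace energy at its own
bandwidth within a factor independent of the data.

\subsection{Example II: A Cycle}
If one tree carries $k$, then $k>0$ by Proposition~\ref{prop:star}. The
realization recalled in Section~\ref{sec:setup} then turns that tree into a tree
network, whose conductances we can rescale. The next statement therefore finishes
the proof of Theorem~\ref{thm:class}. Recall that a cycle of even length embeds
isometrically in $\ell_1$.

\begin{proposition}[One network requires index below two]
\label{prop:cycle}
Let $X$ be the cycle with $n=2^J$ points, $J\geq6$, and edge length $r$. Put
$a_j=4^jk(2^jr)$ and $S_J=\sum_{j=0}^Ja_j$. If the energy $\Ham_{\mathcal N}$ of a
tree network satisfies $\Ham_{k,d}\leq\Ham_{\mathcal N}\leq\kappa\Ham_{k,d}$, then
\begin{equation}
 S_J\leq c_0\kappa\sum_{j=0}^J2^{j-J}a_j
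 \label{eq:cycle}
\end{equation}
for an absolute constant $c_0$. If one $\kappa$ serves all $J$ and $r$, then
$q(k)<2$.
\end{proposition}
\begin{proof}
Choose a vertex $v$ of the network whose removal leaves at most $n/2$ points of
$X$ in each component. Some union of these components meets $X$ in a set $A$ with
$n/3\leq|A|\leq2n/3$. Given $f$, let $c$ be the value at $v$ of its minimizing
extension. Subtract $c$ from the extension, and set it to zero outside the chosen
components. No edge difference increases. Thus $g=(f-c)\one_A$ satisfies
\begin{equation}
 \Ham_{k,d}(g)\leq\Ham_{\mathcal N}(g)\leq\Ham_{\mathcal N}(f)
 \leq\kappa\Ham_{k,d}(f).
 \label{eq:truncate}
\end{equation}

Call an arc \emph{mixed} if the fraction of its points in $A$ lies in
$[1/10,9/10]$. Sliding an arc of at least two points by one step changes this
fraction by at most $1/2$, so the fraction cannot jump over that interval.
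Consider the arcs of $n/32$ points, whose mean fraction is $|A|/n$. Suppose the
starting points of the mixed ones all lay among $n/4$ consecutive points. The
remaining fractions would then all be below $1/10$ or all above $9/10$. The mean
would be at most $13/40$ or at least $27/40$, which is impossible. So two mixed
arcs $Z,Z'$ start at least $n/8$ steps apart, and are at least $n/16$ steps from
each other.

Take $f_x=\min\{1,16\,d(x,Z)/(nr)\}$, which is zero on $Z$ and one on $Z'$. Then
\[
 \Ham_{k,d}(f)\leq\frac n2\sum_{t=1}^{n/2}k(tr)\left(\frac{16t}n\right)^2
 =O\Bigl(\sum_{j=0}^J2^{j-J}a_j\Bigr).
\]
On one of the two arcs, $|f-c|$ is a constant of at least $1/2$. Hence
$\Ham_{k,d}(g)\geq w/8$, where $w$ is the total kernel weight of the pairs in that
arc that are split by $A$.

For $j\geq1$, a mixed arc of $2^{j+1}$ points contains a mixed arc of $2^j$
points. Indeed, if neither half is mixed, their fractions lie on opposite sides
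of the interval, and we slide from one half to the other. Our arc therefore
contains nested mixed arcs $Z_1\subset\cdots\subset Z_{J-5}$ with $|Z_j|=2^j$.
The arc $Z_1$ shows $w\geq a_0$. The arc $Z_j$ has at least $\frac9{100}4^j$ split
pairs, each of weight at least $k_j=k(2^jr)$. Replace $k_{J-4}$ by zero and sum by
parts:
\[
 w\geq\frac9{100}\sum_{j=1}^{J-5}4^j(k_j-k_{j+1})
  \geq\frac{27}{400}\sum_{j=1}^{J-5}a_j.
\]
Since $a_{j+1}\leq4a_j$, it follows that $S_J=O(w)$. Now \eqref{eq:truncate} gives
\eqref{eq:cycle}.

For the last claim, put $C=\max\{1,c_0\kappa\}$ and choose an integer $p\geq6$
with $2^p\geq2C$. For $J\geq p$, \eqref{eq:cycle} gives
$S_J\leq\frac12S_J+C(S_J-S_{J-p})$. With $\theta=(1-\frac1{2C})^{-1}\in(1,2]$,
this yields
\[
 S_J\geq\theta S_{J-p},\qquad
 S_J\leq2C(S_J-S_{J-p})\leq2C\,4^{p+1}a_{J-p}.
\]
Taking $J=i+p$ gives $\theta^{i/p}a_0\leq2C\,4^{p+1}a_i$ for all $i\geq0$ and all
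$r$. By monotonicity of $k$, we conclude that $q(k)\leq2-(\log_2\theta)/p<2$.
\end{proof}

At unit spacing and bandwidth, \eqref{eq:cycle} shows that a single tree network
loses $\Omega(\log n)$ for the Cauchy kernel, $\Omega_q(n^{q-2})$ for $r^{-q}$
with $2<q<3$, and $\Omega(n)$ for the Laplace kernel.

\subsection{Exact Deletion and Bounded Forests}
Restrict a hierarchy to a subset by intersecting its members with that subset,
and recompute the diameters. A rule that assigns a random tuple of $F$
hierarchies to each finite subset of $\ell_1$ is \emph{deletion consistent} if
restriction preserves its law. Independent random cut trees form such a rule
\citep{guha2016}.

\begin{proposition}[Deletion consistency excludes a constant factor]
\label{prop:deletion}
Let $k$ be a kernel that tends to zero at infinity. For every
deletion-consistent rule with $F$ hierarchies and every $C$, there is a finite
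subset of $\ell_1$ on which, with probability at least $1/2$, some field has
$\Ham_{k,d}(f)>C\sum_{t=1}^F\Ham_{k,u_t}(f)$.
\end{proposition}
\begin{proof}
Choose units with $k(1)>0$, and an integer $L\geq1$ with $CF(F+1)k(L)<k(1)/2$.
Let $V=\{0,1\}^\Delta$ with $\Delta>4LF$. A set $A\subseteq V$ of diameter at most
$2L$ contains at most $2L|A|$ cube edges, because each of its points has at most
$2L$ neighbors closer to a fixed point of $A$. In a hierarchy on $V$, the maximal
members of diameter at most $2L$ are disjoint. Any $F$ hierarchies therefore hold
at most $2LF2^\Delta<\Delta2^{\Delta-1}$ edges inside such members, and some edge
$\{x,y\}$ is held by none.

In hierarchy $t$, the smallest member containing $x$ and $y$ thus contains a
point $z_t$ with $d(x,z_t)>L$. After restriction to $\{x,y,z_1,\ldots,z_F\}$, all
tree distances from $x$ exceed $L$. For $f=\one_{\{x\}}$ the direct energy is then
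at least $k(1)/2$, and each tree energy is at most $(F+1)k(L)/2$.

Apply the rule to a union of many translates of $V$. Independently choose a
uniformly random subset of each translate. Given the hierarchies, each choice is
a set of the kind just described with probability at least $2^{-|V|}$. With
enough translates, some choice succeeds with probability at least $1/2$. Place
the translates so far apart that the total kernel weight from any point to the
other translates is below $k(1)/(2CF)$. A success then gives the stated
inequality. By averaging, some fixed choice of subsets succeeds with probability
at least $1/2$. Deletion consistency identifies the restricted hierarchies with
those that the rule assigns to its union.
\end{proof}

\section{Clamps, Relaxation Rates, and Cuts}
\label{sec:uses}
The comparisons hold for all fields on the same trees. The kernel, the bandwidth,
and the boundary values can therefore be chosen after the trees are built, and
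may depend on earlier answers. Fix a $(\Lambda,q)$-regular kernel, and write
$\cut(A)=2\Ham_{k,d}(\one_A)$.

\begin{corollary}[Boundary problems on the trees]
\label{cor:clamps}
Let $\bar\Ham$ be the average tree energy of Theorem~\ref{thm:two}, and put
$\kappa=\Lambda C_q$. For every nonempty $A\subsetneq X$ and prescribed values
$y_A$,
\[
 \min_{f_A=y_A}\bar\Ham(f)\leq\min_{f_A=y_A}\Ham_{k,d}(f)
 \leq\kappa\min_{f_A=y_A}\bar\Ham(f).
\]
The Green's functions grounded at $A$ satisfy
$\kappa^{-1}\bar G\preceq G\preceq\bar G$. The normalized cuts of any partition
under the two energies differ by a factor of at most $\kappa$. For unit masses,
$\bar\Ham$ is exactly the energy of a network with $O(n)$ edges.
\end{corollary}
\begin{proof}
Minimization preserves the order of the energies. The Green's functions are the
inverses of the Laplacian blocks on $X\setminus A$, and inversion reverses the
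order. Cuts and degrees are twice the energies of indicators, so each term
$\cut/\operatorname{vol}$ changes by a factor in $[\kappa^{-1},\kappa]$. For the
network, join the two tree networks at their terminals and halve the
conductances.
\end{proof}

\paragraph{Reading the spectrum from one tree.}
Now let $q<2$, let $u$ come from Theorem~\ref{thm:one}, and put
$\kappa=\Lambda C'_q$. Label each internal vertex $v$ of the hierarchy by its
diameter $\delta_v$. Make the tree binary, giving each new vertex the label of the
vertex it splits; this leaves $u$ unchanged. Define the \emph{merge rate}
\[
 \omega(v)=\sum_{y\in X}m_y\,k\bigl(\max\{\delta_v,u(x,y)\}\bigr),
\]
where $x$ is any point below $v$. It does not decrease from parent to child.
List the internal vertices as $v_2,\ldots,v_n$ by nondecreasing rate, with
ancestors first. Let $\Pi_j$ be the partition into $j$ classes obtained by
splitting $v_2,\ldots,v_j$. Finally, let
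$0=\lambda_1\leq\lambda_2\leq\cdots\leq\lambda_n$ be the eigenvalues of the direct
kernel Laplacian
\[
 (Lf)_x=\sum_{y\ne x}m_y\,k(d(x,y))(f_x-f_y).
\]

\begin{corollary}[All rates and a linear higher-order Cheeger inequality]
\label{cor:spectrum}
For $2\leq j\leq n$,
\[
 \omega(v_j)\leq\lambda_j\leq\kappa\,\omega(v_j),\qquad
 \frac{\lambda_j}2\leq\min_{A_1,\ldots,A_j}\max_i\frac{\cut(A_i)}{m(A_i)}
 \leq\max_{A\in\Pi_j}\frac{\cut(A)}{m(A)}\leq\kappa\lambda_j,
\]
where the minimum is over disjoint nonempty subsets of $X$.
\end{corollary}
\begin{proof}
The operator $L$ is self-adjoint on $L^2(m)$ with quadratic form $2\Ham_{k,d}$.
Let $L_u$ be the same operator with $u$ in place of $d$. Its spectrum is known
\citep{bendikov2014,guha2026}. If the children of $v$ hold the sets $A$ and $A'$,
direct substitution shows that $\one_A/m(A)-\one_{A'}/m(A')$ is an eigenvector
with eigenvalue $\omega(v)$. These vectors and the constant form an orthogonal
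basis. The min--max principle and Theorem~\ref{thm:one} give the first pair of
inequalities.

A class $A\in\Pi_j$ is a child of some $v_i$ with $i\leq j$. For $x\in A$ and
$y\notin A$ we have $u(x,y)\geq\delta_{v_i}$. Hence
$\cut(A)\leq2\kappa\Ham_{k,u}(\one_A)\leq\kappa\,m(A)\,\omega(v_i)
\leq\kappa\,m(A)\lambda_j$. Conversely, for disjoint sets $A_i$, every
$f=\sum_ic_i\one_{A_i}$ has $2\Ham_{k,d}(f)\leq2\sum_ic_i^2\cut(A_i)$. The min--max
principle on this $j$-dimensional space gives the lower bound.
\end{proof}

For general graphs, the higher-order Cheeger inequality of \citet{lee2014}, which
is normalized by degrees, loses a square root and a factor depending on $j$. Here
the normalization is by mass, and neither loss occurs. The partitions
$\Pi_2,\ldots,\Pi_n$ are nested, so one hierarchy is within a factor $2\kappa$ of
optimal for every number of classes.

\subsubsection*{AI Use Statement}
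This paper, including its proofs, was produced by an AI system.

\end{document}
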